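\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{The subgradient method needs square-summable steps on weakly convex functions, even without noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that gradient descent with nonincreasing, nonsummable steps $\alpha_t$ has only stationary cluster points, on all coercive Lipschitz weakly convex $C^1$ functions, if and only if $\sum_t\alpha_t^2<\infty$. When the gradient is $\nu$-H\"older, the exact condition is $\sum_t\alpha_t^{2/(1-\nu)}<\infty$. The same construction shows that the Davis--Drusvyatskiy efficiency estimate is tight for every small nonincreasing schedule, with exact subgradients and in dimension four.
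\end{abstract}

\section{Introduction}

This work concerns the long-run behavior of the subgradient method
\begin{equation}\label{eqn:method}
x_{t+1}=x_t-\alpha_t v_t,\qquad v_t\in\partial g(x_t),
\end{equation}
for minimizing a function $g\colon\R^d\to\R$. We take $g$ to be $L$-Lipschitz and $\rho$-weakly convex; the latter means that $g+\frac{\rho}{2}\|\cdot\|^2$ is convex. The subgradients are exact, and the steplengths satisfy
\begin{equation}\label{eqn:steps}
\alpha_0\ge\alpha_1\ge\dots>0\qquad\text{and}\qquad\sum_{t}\alpha_t=\infty .
\end{equation}

Progress on such problems is measured through the Moreau envelope
$$g_\lambda(x):=\min_y\left\{g(y)+\tfrac{1}{2\lambda}\|y-x\|^2\right\},\qquad \lambda:=\tfrac{1}{2\rho}.$$
Its gradient is Lipschitz and vanishes exactly at the stationary points, those with $0\in\partial g(x)$. Davis and Drusvyatskiy \cite[Theorem 2.1]{DD} discovered that $g_\lambda$ is an approximate Lyapunov function for \eqref{eqn:method}, and deduced the estimate
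\begin{equation}\label{eqn:DD}
\min_{0\le t\le T}\|\nabla g_\lambda(x_t)\|^2\le 2\cdot\frac{(g(x_0)-\inf g)+\rho L^2\sum_{t=0}^T\alpha_t^2}{\sum_{t=0}^T\alpha_t}.
\end{equation}
Steps of order $T^{-1/2}$ then give the rate $O(T^{-1/4})$.

Their bound is the same for exact and for stochastic subgradients. With noise, the term $\rho L^2\sum_t\alpha_t^2$ is the familiar price of variance. Without noise, one may suspect that it is an artifact. A weakly convex function is a convex function plus a smooth one, and neither class calls for square-summable steps. If $g$ is coercive and is either convex \cite{Shor} or has a Lipschitz gradient, then $\alpha_t\to0$ already forces all cluster points to be stationary. We therefore ask:
\begin{quote}
Can the noiseless method really gain the height $\rho L^2\sum_t\alpha_t^2$? Exactly which steplengths guarantee $\nabla g_\lambda(x_t)\to0$?
\end{quote}

In this paper, we answer both questions. For every schedule \eqref{eqn:steps} with $\rho\alpha_0$ small, we construct a function on $\R^3$ on which the method climbs by a constant multiple of $\rho L^2\sum_t\alpha_t^2$, up to a bounded error. It follows that \eqref{eqn:DD} is tight schedule by schedule. Our main result is that in any dimension $d\ge9$, stationarity of all cluster points is guaranteed \emph{if and only if} $\sum_t\alpha_t^2<\infty$. In particular, it fails for the customary choice $\alpha_t=(t+1)^{-1/2}$. The counterexamples are coercive and $C^1$, and their iterates are bounded, so that no choice of subgradients is involved. If the gradient is required to be $\nu$-H\"older with $0<\nu<1$, the necessary and sufficient condition becomes
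$$\sum_t\alpha_t^{2/(1-\nu)}<\infty .$$

The mechanism is the following. The iterates travel along a narrow valley while bouncing around its floor with period three. The cross-section of the valley changes slowly, and carries the triangle of bounces around a closed loop. Each loop raises the function value in proportion to the area it encloses. The difficulty is to make this compatible with weak convexity, at the optimal rate of ascent, for steplengths that are given in advance and may drop abruptly.

The asymptotic theory of \eqref{eqn:method} for weakly convex functions goes back to Nurminskii \cite{Nur}, and two kinds of guarantees are now available. With square-summable steps, the Moreau gradient tends to zero \cite{LM,LZZS}. With merely vanishing steps, bounded runs have stationary cluster points provided that $g$ is constant on each connected component of its stationary set \cite{BPR}. Our result shows that without such a Sard condition, square summability cannot be relaxed at all. For H\"older gradients and $\alpha_t=(t+1)^{-p}$, the descent lemma gives convergence when $p>\frac{1-\nu}{1+\nu}$ (see e.g.\ \cite[Appendix B]{AH}). We find that under weak convexity the exact range is $p>\frac{1-\nu}{2}$.

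The closest counterexample is due to R\'ios-Zertuche \cite[Section 3]{RZ}. His iterates creep up a fractal arc of critical points, in the spirit of Whitney \cite{Whitney}, and fall back along a regular curve. We borrow this global picture. His example lives in the much larger class of path-differentiable functions, however, and its steplengths are built together with the function. Other failures are known for general Lipschitz functions \cite{DaD} and for functions whose gradient is only locally Lipschitz \cite{PB}. As for rates, Drori and Shamir \cite{DS} proved lower bounds for the stochastic gradient method that rely on noise. Li and Pan \cite{LP} proved that the exponent $1/4$ is optimal among deterministic methods in high dimension. Our lower bound concerns only \eqref{eqn:method}, but it holds in dimension four and recovers the dependence of \eqref{eqn:DD} on the schedule. We also use three ideas from elsewhere: prescribing a trajectory first and interpolating a function afterwards \cite{THG}, cycling on roots of unity \cite{GTD}, and the drift along a valley caused by oscillation across it \cite{DNL}.

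The paper is organized as follows. Section~\ref{sec:suff} proves that the summability conditions are sufficient. Section~\ref{sec:engine} constructs the oscillation. Section~\ref{sec:climb} applies it in the simplest case, a straight valley, and deduces tightness of \eqref{eqn:DD}. Section~\ref{sec:main} winds the valley around a fractal loop and proves the main theorem.

\section{Convergence and its failure}

Henceforth, we fix steplengths satisfying \eqref{eqn:steps} and an exponent $\nu\in[0,1)$, and we set
$$q:=\frac{2}{1-\nu},\qquad \tau_t:=\sum_{j<t}\alpha_j .$$
The symbol $\cW_\nu(\R^d)$ denotes the class of coercive, Lipschitz, weakly convex $C^1$ functions on $\R^d$ with $\nu$-H\"older gradient. For $\nu=0$ the H\"older requirement is vacuous. We identify $\R^2$ with $\C$, so that $\ip{a}{b}=\mathrm{Re}(\bar ab)$. The letters $c$ and $C$ denote positive constants that may change from line to line, and never depend on iteration or block indices.

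We will use the standard inequality for $\rho$-weakly convex functions,
\begin{equation}\label{eqn:wc}
g(y)\ge g(x)+\ip{v}{y-x}-\tfrac{\rho}{2}\|y-x\|^2\qquad\text{for all }v\in\partial g(x),
\end{equation}
and the formula $\nabla g_\lambda(x)=2\rho(x-\hat x)\in\partial g(\hat x)$, where $\hat x$ is the minimizer defining $g_\lambda(x)$.

\subsection{Sufficient conditions}\label{sec:suff}

We begin with the positive result. The case $\nu=0$ is known, and the first display of the proof is the argument of \cite{DD}.

\begin{thm}[Sufficiency]\label{thm:suff}
Let $g$ be $\rho$-weakly convex, $L$-Lipschitz, and bounded below. If $\nu>0$, suppose also that $g$ is differentiable with $\nu$-H\"older gradient. Then the iterates \eqref{eqn:method} satisfy
\begin{equation}\label{eqn:descent}
g_\lambda(x_{t+1})\le g_\lambda(x_t)-\frac{\alpha_t}{8}\|\nabla g_\lambda(x_t)\|^2+C\alpha_t^q .
\end{equation}
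If $\sum_t\alpha_t^q<\infty$, then $\nabla g_\lambda(x_t)\to0$ and every cluster point is stationary.
\end{thm}

\begin{proof}
Set $\delta_t:=g(x_t)-g_\lambda(x_t)$. Inequality \eqref{eqn:wc} gives $\ip{v_t}{x_t-\hat x_t}\ge\delta_t$, and hence
$$g_\lambda(x_{t+1})\le g(\hat x_t)+\rho\|x_t-\alpha_tv_t-\hat x_t\|^2\le g_\lambda(x_t)-2\rho\alpha_t\delta_t+\rho\alpha_t^2\|v_t\|^2 .$$
Strong convexity of $g+\rho\|\cdot-x_t\|^2$ yields $\delta_t\ge\frac\rho2\|x_t-\hat x_t\|^2=\frac1{8\rho}\|\nabla g_\lambda(x_t)\|^2$. Thus \eqref{eqn:descent} will follow from the bound $\alpha_t^2\|v_t\|^2\le\alpha_t\delta_t+C\alpha_t^q$. This bound is clear if $\nu=0$ or $v_t=0$. Otherwise, let $H$ be the H\"older constant. Testing the envelope at $x_t-sv_t/\|v_t\|$ gives
$$\delta_t\ge s\|v_t\|-Hs^{1+\nu}-\rho s^2\qquad\text{for all }s\ge0 .$$
Taking $s$ to be a small multiple of $\|v_t\|^{1/\nu}$ and using $\|v_t\|\le L$, we get $\delta_t\ge c\|v_t\|^{1+1/\nu}$. So either $\alpha_t\|v_t\|^2\le\delta_t$ or $\|v_t\|\le C\alpha_t^{\nu/(1-\nu)}$, and the bound holds in both cases.

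Now suppose $\sum_t\alpha_t^q<\infty$. Then the series $\sum_j\alpha_j\|\nabla g_\lambda(x_j)\|^2$ converges. Moreover, there is $K>0$ with $\|\nabla g_\lambda(x_j)-\nabla g_\lambda(x_t)\|\le K|\tau_j-\tau_t|$. If $\|\nabla g_\lambda(x_t)\|\ge2a>0$, then the indices $j$ with $0\le\tau_j-\tau_t\le a/K$ contribute at least $a^3/K$ to the series. This can happen for only finitely many $t$.
\end{proof}

\subsection{An oscillation that does work}\label{sec:engine}

We break the construction into two lemmas. The first produces a burst of oscillation in the plane. The second shows that such bursts can propel the remaining coordinates along any sufficiently regular, self-avoiding path.

Partition the indices into the \emph{blocks} $I_n:=\{t:n\le\tau_t<n+1\}$. In the following lemma, $z_t$, $w_t$, and $\phi_t$ play the roles of iterates, gradients, and function values. The burst starts and ends at rest at the origin, and yet the value rises by one.

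\begin{lem}\label{lem:pulse}
There are absolute constants $\epsilon\in(0,\frac1{32}]$ and $c,C>0$ with the following property. Suppose that $\alpha_0\le\epsilon$ and that $(1-\epsilon)m\le\alpha_t\le m$ for all $t\in I_n$. Then there exist $z_t,w_t\in\C$ and $\phi_t\in\R$, indexed by $t\in I_n$ and bounded by $C$ in modulus, such that
\begin{enumerate}
\item[(i)] $z_{t+1}=z_t-(\alpha_t/m)w_t$ whenever $t,t+1\in I_n$;
\item[(ii)] $(z_t,w_t,\phi_t)$ equals $(0,0,0)$ if $\tau_t<n+\frac18$, and equals $(0,0,1)$ if $\tau_t>n+\frac78$;
\item[(iii)] $\phi_s-\phi_t-\ip{w_t}{z_s-z_t}\ge c|w_s-w_t|^2-C|\tau_s-\tau_t|^2$ for all $s,t\in I_n$.
\end{enumerate}
\end{lem}

\begin{proof}
The constants in this proof are independent of $\epsilon$, which we take sufficiently small. Set $\omega:=e^{-2\pi i/3}$, so that $1-\omega=\frac32+\frac{\sqrt3}{2}i$.

\emph{Step 1: a triangle adapted to the steps.} Let $t_0:=\min I_n$. Put $\sigma_t:=\alpha_t/m$ for $t\in I_n$ and $\sigma_{t_0-1}:=1$, and define
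$$\mu_{t_0}:=1-\omega,\qquad \mu_{t+1}:=\Big(1+\bar\omega\,\frac{\sigma_{t-1}-\sigma_t}{\sigma_t}\Big)\mu_t,\qquad r_t:=\frac{\sigma_{t-1}\mu_t}{1-\omega}.$$
Direct substitution gives the identities
\begin{equation}\label{eqn:ident}
r_t-\omega r_{t+1}=\sigma_t\mu_t\qquad\text{and}\qquad r_{t+1}-r_t=\sigma_t(\mu_{t+1}-\mu_t).
\end{equation}
The numbers $(\sigma_{t-1}-\sigma_t)/\sigma_t$ are nonnegative and sum to at most $2\epsilon$. Hence $\mu_t=1-\omega+O(\epsilon)$ and $r_t=1+O(\epsilon)$, and both sequences have total variation $O(\epsilon)$. Each increment of $\mu$ is a nonnegative multiple of $\bar\omega\mu_t$, and so lies within an angle $O(\epsilon)$ of a fixed direction. Consequently, the variation of $\mu$ between any two indices $s$ and $t$ is at most $2|\mu_s-\mu_t|$.

\emph{Step 2: the loop.} Let $Z(\tau):=e^{4\pi i(\tau-n-1/4)}-1$ for $\tau\in[n+\frac14,n+\frac34]$, and $Z(\tau):=0$ elsewhere. This function is $4\pi$-Lipschitz. Writing $Z_t:=Z(\tau_t)$, define
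$$\zeta_t:=r_tZ_t,\qquad\eta_t:=\mu_tZ_t,\qquad z_t:=\omega^t\zeta_t,\qquad w_t:=\frac{z_t-z_{t+1}}{\sigma_t}.$$
The first identity in \eqref{eqn:ident} shows that $w_t=\omega^t\eta_t+O(\alpha_t)$. Interpolate the pairs $(\zeta_t,\eta_t)$ linearly, and define $\phi_t:=\int_{t_0}^t\ip{\eta}{d\zeta}$ along the resulting polygonal path. Then (i) and (ii) hold, except that the final value of $\phi$ is
$$\Gamma=\int\ip{(1-\omega)Z}{dZ}+O(\epsilon)=\sqrt3\,\pi+O(\epsilon).$$
The error accounts for the variation of $\mu$ and $r$, and for the mesh size $\alpha_0\le\epsilon$. At the end we divide $z,w$ by $\sqrt\Gamma$ and $\phi$ by $\Gamma$. It therefore remains to prove (iii) for the present sequences.

\emph{Step 3: the inequality.} Fix $s\ne t$ in $I_n$, and set $h:=|\tau_s-\tau_t|$ and $E:=|\eta_s-\eta_t|$. Monotonicity of the steps gives $\alpha_s,\alpha_t\le h$. For $j$ between $s$ and $t$, we have $Z_j=Z_t+O(h)$ and thus $\eta_j-\eta_t=(\mu_j-\mu_t)Z_t+O(h)$. By Step 1, the variation $\Lambda$ of $\mu$ between $s$ and $t$ satisfies $\Lambda|Z_t|\le2E+Ch$. It follows that $|\eta_j-\eta_t|\le2E+Ch$.

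By the second identity in \eqref{eqn:ident}, the variation of $r-\mu$ between $s$ and $t$ is at most $\epsilon\Lambda$. The variation of $\zeta-\eta=(r-\mu)Z$ is therefore at most $2\epsilon E+Ch$. We deduce that $|\zeta_s-\zeta_t|\le2E+Ch$ and
\begin{align*}
\phi_s-\phi_t-\ip{\eta_t}{\zeta_s-\zeta_t}
&=\tfrac12E^2+\int_t^s\ip{\eta-\eta_t}{d(\zeta-\eta)}\\
&\ge\tfrac12E^2-(2E+Ch)(2\epsilon E+Ch)\ \ge\ \tfrac13E^2-Ch^2 .
\end{align*}
Let $D$ denote the left side of (iii). Since $w_t=\omega^t\eta_t+O(h)$, we obtain
\begin{equation}\label{eqn:D}
D\ge\tfrac13E^2-Ch^2+\ip{\eta_t}{(1-\omega^{s-t})\zeta_s}-Ch\,|\omega^{s-t}\zeta_s-\zeta_t| .
\end{equation}

If $s\equiv t \pmod 3$, the inner product vanishes and the last term is $O(hE+h^2)$. Hence $D\ge\frac14E^2-Ch^2$, while $|w_s-w_t|\le E+Ch$. This gives (iii).

Otherwise, $\ip{1-\omega}{1-\omega^{s-t}}$ equals $3$ or $\frac32$. The inner product in \eqref{eqn:D} is then at least $|Z_t|^2-Ch|Z_t|$, and the last term is $O(h|Z_t|+h^2)$. Hence $D\ge\frac12|Z_t|^2-Ch^2$, while $|w_s-w_t|\le C(|Z_t|+h)$. This again gives (iii).
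\end{proof}

Fix the constant $\epsilon$ of Lemma~\ref{lem:pulse}, and suppose for the rest of this subsection that $\alpha_0\le\epsilon$. Some blocks may be too irregular to host a burst. To keep track of them, let $\beta_n$ be the first steplength in $I_n$, and define
$$m_0:=\alpha_0,\qquad m_{n+1}:=\max\{\beta_{n+1},(1-\epsilon)m_n\}.$$
The sequence $m_n$ is nonincreasing and $m_n\ge\beta_n$. Call $n$ \emph{good} if $\beta_{n+1}\ge(1-\epsilon)m_n$, and \emph{bad} otherwise. Lemma~\ref{lem:pulse} applies to each good block with $m=m_n$, while $m_{n+1}=(1-\epsilon)m_n$ for each bad one.

Next, given any sequence with $1\le M_n\le M_{n+1}\le2M_n$, define
\begin{equation}\label{eqn:scales}
\ell_n:=\sqrt{m_n^{q-1}/M_n}\qquad\text{and}\qquad a_n:=\ell_n/\sqrt{m_n}.
\end{equation}
These will be the speed along the valley and the size of the gradient across it. Both are nonincreasing and at most one, and
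\begin{equation}\label{eqn:scaleprops}
\ell_{n+1}\ge c\,\ell_n,\qquad\sum_{k\ge n,\ k\text{ bad}}\ell_k^2\le\frac{\ell_n^2}{\epsilon},\qquad a_n^{1/\nu-1}\le m_n\ \text{ if }\nu>0 .
\end{equation}
The second estimate holds because $\ell_{k+1}^2\le(1-\epsilon)\ell_k^2$ for bad $k$, and the third because $q-2=\frac{2\nu}{1-\nu}$.

Consider now points $y_t\in\R^N$ and prescribed partial gradients $e_t\in\R^N$. We assume that there is $K\ge1$ such that for all $t\in I_n$ and $s>t$, with $h=\tau_s-\tau_t$:
\begin{enumerate}
\item[(B1)] $K^{-1}\ell_n\min\{1,h\}\le\|y_s-y_t\|\le K\ell_nh$;
\item[(B2)] $\|e_t\|\le K\ell_n$ and $\|e_s-e_t\|\le K\ell_nh$;
\item[(B3)] $\ip{e_t}{y_{t+1}-y_t}\le0$.
\end{enumerate}
Two immediate consequences are that, for all indices,
\begin{equation}\label{eqn:conseq}
\inf_{j\ne t}\|y_j-y_t\|>0\qquad\text{and}\qquad\|e_s-e_t\|\le2K^2\|y_s-y_t\| .
\end{equation}

\begin{lem}\label{lem:engine}
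Under (B1)--(B3), there exist $z_t,w_t\in\C$ and $p_t\in\R$ satisfying $z_{t+1}=z_t-\alpha_tw_t$, the bounds
\begin{equation}\label{eqn:sizes}
|z_t|\le C\ell_n\sqrt{m_n},\qquad|w_t|\le Ca_n,\qquad|p_t|\le C\ell_n^2\qquad\text{for }t\in I_n,
\end{equation}
and, for all $s,t\ge0$, the inequality
\begin{equation}\label{eqn:interp}
p_s-p_t-\ip{e_t}{y_s-y_t}-\ip{w_t}{z_s-z_t}+C\|y_s-y_t\|^2\ge c\,|w_s-w_t|^{1+1/\nu}.
\end{equation}
The right side is read as zero when $\nu=0$. The constants depend only on $K$ and $\nu$.
\end{lem}

\begin{proof}
Define $b_n\ge0$ by $b_n^2:=-\sum_{t\in I_n}\ip{e_t}{y_{t+1}-y_t}$. This is the height lost during block $n$, and it lies in $[0,2K^2\ell_n^2]$. On a good block, let $(\tilde z_t,\tilde w_t,\phi_t)$ be given by Lemma~\ref{lem:pulse}. On a bad block, let all three vanish. For $t\in I_n$, set
$$z_t:=b_n\sqrt{m_n}\,\tilde z_t,\qquad w_t:=\frac{b_n}{\sqrt{m_n}}\,\tilde w_t,$$
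$$p_t:=\sum_{j\in I_n,\ j<t}\ip{e_j}{y_{j+1}-y_j}+b_n^2\phi_t+\sum_{k\ge n,\ k\text{ bad}}b_k^2 .$$
The recursion for $z_t$ follows from (i) and (ii), and the bounds \eqref{eqn:sizes} follow from \eqref{eqn:scaleprops}. Observe also that if $t$ is the last index of a block, good or bad, then
\begin{equation}\label{eqn:seam}
p_{t+1}-p_t=\ip{e_t}{y_{t+1}-y_t}.
\end{equation}

To prove \eqref{eqn:interp}, let $I_n$ be the block containing $\min\{s,t\}$, and set $h:=|\tau_s-\tau_t|$. Suppose first that $h\ge\frac18$, so that $\ell_n\le8K\|y_s-y_t\|$. By \eqref{eqn:scaleprops} and \eqref{eqn:sizes}, the terms $|p_s-p_t|$ and $|\ip{w_t}{z_s-z_t}|$, and the right side of \eqref{eqn:interp}, are all $O(\ell_n^2)$. Since $\|e_t\|\le K\ell_n$, every term is $O(\|y_s-y_t\|^2)$, and the inequality follows.

Now suppose $h<\frac18$, so that $\ell_nh\le K\|y_s-y_t\|$. With $j$ ranging over $\min\{s,t\}\le j<\max\{s,t\}$, we have
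$$\Big|\sum_j\ip{e_j-e_t}{y_{j+1}-y_j}\Big|\le K^2\ell_n^2h^2 .$$
If $s$ and $t$ lie in the same bad block or in different blocks, then $z$ and $w$ vanish at both indices. By (ii) and \eqref{eqn:seam}, the quantity $p_s-p_t-\ip{e_t}{y_s-y_t}$ is then the displayed sum up to sign, and we are done. If they lie in the same good block, the left side of \eqref{eqn:interp} contains the additional term
$$b_n^2\big(\phi_s-\phi_t-\ip{\tilde w_t}{\tilde z_s-\tilde z_t}\big)\ge c\,m_n|w_s-w_t|^2-C\ell_n^2h^2,$$
where we used (iii). When $\nu>0$, the estimates \eqref{eqn:scaleprops} and \eqref{eqn:sizes} give $|w_s-w_t|^{1/\nu-1}\le Cm_n$. The result follows.
\end{proof}

\subsection{Climbing along a straight valley}\label{sec:climb}

The argument of \cite{DD} shows that $g_\lambda(x_T)\le g(x_0)+\rho L^2\sum_{t<T}\alpha_t^2$. Our first application of Lemma~\ref{lem:engine} is a matching lower bound.

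\begin{thm}[Climbing]\label{thm:climb}
There are absolute constants $c,C>0$ with the following property. Fix $\rho,L>0$ and suppose $\alpha_0\le c/\rho$. Then there exist a $\rho$-weakly convex $L$-Lipschitz function $g\colon\R^3\to\R$ and a run of \eqref{eqn:method}, with $g$ differentiable at every iterate, such that
$$g(x_T)\ge g_\lambda(x_T)\ge g(x_0)+c\,\rho L^2\sum_{t<T}\alpha_t^2-CL^2\alpha_0\qquad\text{for all }T .$$
If $\sum_t\alpha_t^2=\infty$, then $g$ is coercive and $g(x_t)\to+\infty$.
\end{thm}

\begin{proof}
It suffices to treat one pair of absolute constants $(\rho_0,L_0)$, assuming $\alpha_0\le\epsilon$. Indeed, the rescaling $x\mapsto AB^2g(x/B)$ changes these constants to $(A\rho_0,ABL_0)$, and it turns a run with steps $A\alpha_t$ into a run with steps $\alpha_t$.

Take $\nu=0$ and $M_n=1$, so that $\ell_n=\sqrt{m_n}$. Let $\psi$ be the piecewise linear function with nodes $\psi(n)=\ell_n$. Define real sequences by
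$$y_0:=0,\qquad y_{t+1}:=y_t+\alpha_t\psi(\tau_t),\qquad e_t:=-2\psi(\tau_t).$$
The function $\psi$ is nonincreasing, is $\epsilon\ell_n$-Lipschitz on $[n,\infty)$, and is at least $(1-\epsilon)\ell_n$ on $[n,n+2]$. Hence (B1)--(B3) hold with $K=2$. Let $z_t,w_t,p_t$ be given by Lemma~\ref{lem:engine}, and put $x_t:=(y_t,z_t)\in\R^3$. For a large absolute constant $C_1$ and $x=(y,z)$, define
\begin{align*}
Q_t(x)&:=p_t+\ip{(e_t,w_t)}{x-x_t}-C_1\|x-x_t\|^2,\\
Q(x)&:=-C_1\alpha_0+\max\{|z|-C_1,0\},
\end{align*}
and set $P:=\sup_t\max\{Q_t,Q\}$. The function $P$ is $2C_1$-weakly convex. Since $Q_t$ exceeds $Q$ only within a bounded distance of $x_t$, the functions $\max\{Q_t,Q\}$ share an absolute Lipschitz constant, and so does $P$. By \eqref{eqn:sizes} and \eqref{eqn:interp}, we have $Q(x_t)<p_t$ and $Q_s(x_t)\le p_t-\|x_s-x_t\|^2$. In view of \eqref{eqn:conseq}, it follows that $P=Q_t$ near $x_t$.

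We next tilt the valley. Define $F\colon\R\to\R$ by $F(0)=0$ and $F'(y_t)=\psi(\tau_t)$, with $F'$ affine between consecutive points. Put $F'(y)=\max\{\ell_0+y,-\ell_0\}$ for $y<0$. If $\sup_ty_t<\infty$, extend $F'$ continuously by a constant to the right. Then $F'$ is $1$-Lipschitz, $|F'|\le\sqrt{\alpha_0}$, and
$$F(y_T)\ge\sum_{t<T}\alpha_t\,\psi(\tau_t)\,\psi(\tau_{t+1})\ge\frac12\sum_{t<T}\alpha_t^2 .$$
The function $g(y,z):=F(y)+P(y,z)$ is weakly convex and Lipschitz with absolute constants $\rho_0,L_0\ge1$. Its gradient at $x_t$ is $(-\psi(\tau_t),w_t)$, so $x_t$ is a run of \eqref{eqn:method}. Finally, we have $g(x_0)=p_0\le C\alpha_0$, while the inequality $g\ge F+Q$ gives $g_\lambda(x_T)\ge F(y_T)-C\alpha_0$. The same inequality gives coercivity when $\sum_t\alpha_t^2=\infty$.
\end{proof}

The height gained in this way can be spent on a long descent in a fourth coordinate.

\begin{cor}[Tightness of the efficiency estimate]\label{cor:tight}
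There is an absolute constant $c>0$ with the following property. Fix $\rho,L,\Delta>0$ and an index $T$ satisfying
$$\alpha_0\le c\min\Big\{\frac1\rho,\frac{\Delta}{L^2}\Big\}\qquad\text{and}\qquad\sum_{t=0}^T\alpha_t\ge\max\Big\{\frac1\rho,\frac\Delta{L^2}\Big\}.$$
Then there exist a $\rho$-weakly convex $L$-Lipschitz function $f\colon\R^4\to\R$ and a run $X_0,\dots,X_T$ of \eqref{eqn:method} on $f$, consisting of points of differentiability, such that $f(X_0)-\min f=\Delta$ and
$$\min_{0\le t\le T}\|\nabla f_\lambda(X_t)\|^2\ge c\,R_T,\qquad\text{where}\quad R_T:=\frac{\Delta+\rho L^2\sum_{t=0}^T\alpha_t^2}{\sum_{t=0}^T\alpha_t}.$$
\end{cor}

\begin{proof}
The assumptions give $R_T\le2\min\{L^2,\rho\Delta\}$. The weighted averages $\sum_{j<t}\alpha_j^2/\tau_t$ are nonincreasing in $t$, and therefore $R_T\tau_t\le\Delta+\rho L^2\sum_{j<t}\alpha_j^2$ for $t\le T$.

Take $g$ and $x_t$ from Theorem~\ref{thm:climb}, with Lipschitz constant $L/2$ and normalized by $g(x_0)=0$. Set $\kappa:=\sqrt{c'R_T}$ for a small absolute constant $c'\le\frac18$, and define
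$$\tilde f(x,u):=g(x)-\kappa u,\qquad f:=\max\{\tilde f,-\Delta\},\qquad X_t:=(x_t,\kappa\tau_t).$$
If $c'$ and $c$ are small enough, the preceding estimates yield
$$\tilde f(X_t)\ge\tilde f_\lambda(X_t)=g_\lambda(x_t)-\kappa^2\tau_t-\frac{\kappa^2}{4\rho}\ge-\frac\Delta2\qquad\text{for }t\le T .$$
Thus $f=\tilde f$ near each $X_t$, and these points form a run on $f$. Let $\hat X_t$ be the minimizer defining $f_\lambda(X_t)$. If $f(\hat X_t)>-\Delta$, then $\nabla f_\lambda(X_t)\in\partial\tilde f(\hat X_t)$ has last coordinate $-\kappa$. Otherwise $\rho\|X_t-\hat X_t\|^2=f_\lambda(X_t)+\Delta\ge\Delta/2$, and so $\|\nabla f_\lambda(X_t)\|^2\ge2\rho\Delta\ge\kappa^2$.
\end{proof}

In particular, the rate $O(T^{-1/4})$ requires knowing $T$ in advance, because $\sqrt T R_T\to\infty$ for every fixed schedule covered by the corollary. If $\sum_t\alpha_t^2=\infty$, this follows from the Cauchy--Schwarz inequality. Otherwise, it follows from $\sum_{t\le T}\alpha_t=o(\sqrt T)$. A similar obstruction is known for the last iterate in convex optimization \cite{KS}.

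\subsection{Nonstationary cluster points}\label{sec:main}

We now turn to bounded runs. We will use the following extension results. Parts (a) and (b) are special cases of theorems of Azagra and Mudarra \cite[Theorems 1.10 and 1.2]{AM}, and part (c) is a special case of the Whitney--Glaeser theorem \cite{Glaeser}.

\begin{thm}[Extension]\label{thm:ext}
Let $\cK\subset\R^N$ be compact, and let $f\colon\cK\to\R$ and $G\colon\cK\to\R^N$ be continuous. Set $B(x',x):=f(x')-f(x)-\ip{G(x)}{x'-x}$.
\begin{enumerate}
\item[(a)] If $B(x',x)>0$ for all $x'\ne x$, then $f$ has a convex $C^1$ extension to $\R^N$ whose gradient equals $G$ on $\cK$.
\item[(b)] If $\nu\in(0,1)$ and $B(x',x)\ge c\|G(x')-G(x)\|^{1+1/\nu}$ for all $x',x$, then $f$ has such an extension with $\nu$-H\"older gradient.
\item[(c)] If $|f(x')-f(x)|\le C\|x'-x\|^2$ for all $x',x$, then $f$ has an extension whose gradient is Lipschitz and vanishes on $\cK$.
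\end{enumerate}
\end{thm}

To climb forever in a bounded region, the valley must be coiled around a fractal loop. We use a lacunary version of Assouad's snowflake embedding \cite{Assouad}. With $\mathbf e_0,\mathbf e_1$ the standard basis of $\C^2$, define the $2\pi$-periodic curve
$$\gamma(\theta):=\sum_{k\ge0}4^{-k}e^{i16^k\theta}\,\mathbf e_{k\bmod2}.$$

\begin{lem}\label{lem:snow}
Whenever $\delta:=|\theta-\theta'|\le\pi$, we have $c\sqrt\delta\le\|\gamma(\theta)-\gamma(\theta')\|\le C\sqrt\delta$. Consequently, there is a function $S\colon\C^2\to\R$ with Lipschitz gradient such that
$$S(\gamma(\theta))=\cos\theta\qquad\text{and}\qquad\nabla S(\gamma(\theta))=0\qquad\text{for all }\theta .$$
\end{lem}

\begin{proof}
For $\delta>0$, choose $k\ge0$ with $\xi:=16^k\delta\in(\pi/16,\pi]$, so that $4^{-k}=\sqrt{\delta/\xi}$. The $j$th term of the series changes by at most $\min\{4^j\delta,2\cdot4^{-j}\}$, and summing gives the upper bound. The $k$th term changes by exactly $2\cdot4^{-k}\sin(\xi/2)$. The other terms in the same coordinate change by at most $4^{-k}(\xi+2)/15$ in total. The function $2\sin(\xi/2)-(\xi+2)/15$ is concave on $[\pi/16,\pi]$ and positive at both endpoints, which gives the lower bound. The existence of $S$ now follows from Theorem~\ref{thm:ext}(c).
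\end{proof}

We are ready to prove the main result. The bursts will drive the iterates around $\gamma$ infinitely often. The function $S$ will then tilt a double well back and forth, forcing one more coordinate to fall from well to well.

\begin{thm}[Exact steplength condition]\label{thm:main}
Fix $\nu\in[0,1)$, a dimension $d\ge9$, and steplengths satisfying \eqref{eqn:steps}. Then the following are equivalent.
\begin{enumerate}
\item[(a)] $\sum_t\alpha_t^{2/(1-\nu)}<\infty$.
\item[(b)] For every $g\in\cW_\nu(\R^d)$, all cluster points of every run of \eqref{eqn:method} are stationary.
\end{enumerate}
If (a) fails, then some $g\in\cW_\nu(\R^d)$ admits a bounded run along which neither $\nabla g(x_t)$ nor $\nabla g_\lambda(x_t)$ tends to zero, and the values $g(x_t)$ do not converge.
\end{thm}

\begin{proof}
Theorem~\ref{thm:suff} shows that (a) implies (b). Suppose then that $\sum_t\alpha_t^q=\infty$. Multiplying $g$ by a constant is equivalent to rescaling the steps, so we may assume $\alpha_0\le\epsilon$. We may also assume $d=9$, since further coordinates $x'$ can be handled by adding $\sqrt{1+\|x'\|^2}$ and starting from $x'=0$.

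In \eqref{eqn:scales}, take $M_n:=1+\sum_{k\le n}m_k^{q-1}$, and set $\theta_n:=\log M_n$. Since $\sum_{t\in I_n}\alpha_t^q\le2m_n^{q-1}$, we have $\theta_n\to\infty$, $\ell_n\to0$, and $a_n\to0$. The inequalities $1-1/s\le\log s\le s-1$ give
\begin{equation}\label{eqn:theta}
\ell_{n+1}^2\le\theta_{n+1}-\theta_n\le\ell_n^2 .
\end{equation}

\emph{Step 1: the valley.} Let $\chi(s):=3s^2-2s^3$. For $\tau=n+s$ with $s\in[0,1]$, define
$$(\bar\gamma(\tau),\bar\ell(\tau)):=(1-\chi(s))\,(\gamma(\theta_n),\ell_n)+\chi(s)\,(\gamma(\theta_{n+1}),\ell_{n+1}).$$
For a constant $J\ge1$ to be chosen, set
$$y(\tau):=\big(\bar\gamma(\tau),\ \bar\ell(\tau)e^{i\tau/J}\big)\in\C^3,\qquad y_t:=y(\tau_t).$$
Lemma~\ref{lem:snow} and \eqref{eqn:theta} give $\|\gamma(\theta_{n+1})-\gamma(\theta_n)\|\le C\ell_n$. Hence $y$ is $C^1$, and both $y$ and $\dot y$ are $C\ell_n$-Lipschitz on $[n,\infty)$. This proves the upper bound in (B1).

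For the lower bound, let $\tau\in[n,n+1)$ and $\tau'=\tau+h$. If $h\le\pi J$, the last coordinates of $y(\tau)$ and $y(\tau')$ differ by at least $\bar\ell(\tau)\sin(\min\{h/J,\pi/2\})$. If $\bar\ell(\tau')\le\bar\ell(\tau)/2$, they differ by at least $\bar\ell(\tau)/2$. Either bound suffices, because $\bar\ell(\tau)\ge c\ell_n$.

In the remaining case, the integer $n':=\lfloor\tau'\rfloor$ satisfies $n'-n-1\ge J$ and $\ell_{n'}\ge\ell_{n+1}/2$. The latter forces $M_{n'}\le4M_{n+1}$. Together with \eqref{eqn:theta}, this yields
$$\tfrac14J\ell_{n+1}^2\le\theta_{n'}-\theta_{n+1}\le\log4<\pi .$$
The points $\bar\gamma(\tau)$ and $\bar\gamma(\tau')$ lie within $C\ell_n$ of $\gamma(\theta_{n+1})$ and $\gamma(\theta_{n'})$, respectively. Lemma~\ref{lem:snow} therefore gives $\|\bar\gamma(\tau')-\bar\gamma(\tau)\|\ge(c\sqrt J-C)\ell_n$, with constants independent of $J$. Fixing $J$ large establishes (B1).

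\emph{Step 2: the double well.} Regard $S$ as a function of $y\in\C^3$ that ignores the last coordinate, and write $S_t:=S(y_t)$. For $t\in I_n$, we have
\begin{equation}\label{eqn:S}
S_t=\cos\theta_n+O(\ell_n^2)\qquad\text{and}\qquad\|\nabla S(y_t)\|\le C\ell_n .
\end{equation}
For a small constant $\kappa>0$, define
$$F(y,u):=\kappa\big(\tfrac14u^4-\tfrac12u^2-uS(y)\big),\qquad u_0:=0,\qquad u_{t+1}:=u_t-\kappa\alpha_t(u_t^3-u_t-S_t).$$
Choose $U\ge2$ with $U^3-U\ge\sup_t|S_t|$. For all small $\kappa$, each update map $u_t\mapsto u_{t+1}$ is nondecreasing on $[-U,U]$, maps this interval into itself, and moves its points by at most $\alpha_t\le\frac1{10}$. Now set
$$e_t:=\frac{y_t-y_{t+1}}{\alpha_t}-\nabla_yF(y_t,u_t)=\frac{y_t-y_{t+1}}{\alpha_t}+\kappa u_t\nabla S(y_t).$$
The first term is the mean of $-\dot y$ over $[\tau_t,\tau_{t+1}]$, and for $s>t$ we have $\tau_{s+1}-\tau_t\le2(\tau_s-\tau_t)$. Thus (B2) follows from the Lipschitz bounds on $y$, $\dot y$, and $\nabla S$, together with \eqref{eqn:S} and $|u_s-u_t|\le\tau_s-\tau_t$. By (B1), the first term has norm at least $c\ell_n$, whereas the second has norm at most $C\kappa\ell_n$. Hence (B3) holds once $\kappa$ is small. We fix such a $\kappa$.

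\emph{Step 3: the function.} Let $z_t,w_t,p_t$ be given by Lemma~\ref{lem:engine}, and let $\cK\subset\R^8$ be the closure of the bounded sequence $X_t:=(y_t,z_t)$. By \eqref{eqn:conseq}, the points $X_t$ are distinct and isolated in $\cK$. By (B2) and \eqref{eqn:sizes}, the triples $(p_t,e_t,w_t)$ tend to zero. They therefore define a continuous map $(p,e,w)$ on $\cK$ that vanishes at the cluster points. Inequality \eqref{eqn:interp} and the second estimate in \eqref{eqn:conseq} extend to $\cK$ by continuity.

For a large constant $A$, put $f(X):=p(X)+A\|X\|^2$ and $G(X):=(e(X),w(X))+2AX$. In the notation of Theorem~\ref{thm:ext}, we obtain
$$B(X',X)\ge\|X'-X\|^2+c\,|w(X')-w(X)|^{1+1/\nu},$$
where the last term is absent if $\nu=0$. In that case, Theorem~\ref{thm:ext}(a) applies. If $\nu>0$, then Theorem~\ref{thm:ext}(b) applies, because $\cK$ is bounded, $1+1/\nu\ge2$, and
$$\|G(X')-G(X)\|\le|w(X')-w(X)|+C\|X'-X\| .$$
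Subtracting $A\|\cdot\|^2$ from the extension, we obtain a weakly convex $C^1$ function $P$ with locally $\nu$-H\"older gradient and $(P(X_t),\nabla P(X_t))=(p_t,(e_t,w_t))$.

Define $\tilde g(y,z,u):=P(y,z)+F(y,u)$ on $\R^9$. By construction, the bounded sequence $x_t:=(y_t,z_t,u_t)$ satisfies $x_{t+1}=x_t-\alpha_t\nabla\tilde g(x_t)$. Take a smooth compactly supported $\Psi\colon\R^9\to[0,1]$ that equals one near the closure of this sequence, and set
$$g:=\Psi\tilde g+(1-\Psi)\sqrt{1+\|\cdot\|^2}.$$
The distributional Hessian of $g$ is $\Psi\nabla^2P$ plus bounded terms, so $g$ is weakly convex. It follows that $g\in\cW_\nu(\R^9)$, and that $x_t$ is a run of \eqref{eqn:method} on $g$.

\emph{Step 4: the falls.} The cubic $u^3-u$ equals $-\frac38$ at $u=\frac12$, is at most $\frac25$ for $u\le\frac12$, and is at least $-\frac25$ for $u\ge-\frac12$. Together with monotonicity of the update maps, this gives three implications:
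\begin{align}
S_t\ge\tfrac12,\ u_t\le\tfrac12\quad&\Longrightarrow\quad u_{t+1}\ge u_t+\kappa\alpha_t/10,\label{eqn:up}\\
S_t\ge-\tfrac38,\ u_t\ge\tfrac12\quad&\Longrightarrow\quad u_{t+1}\ge\tfrac12,\label{eqn:stay}\\
S_t\le-\tfrac12,\ u_t\ge-\tfrac12\quad&\Longrightarrow\quad u_{t+1}\le u_t-\kappa\alpha_t/10.\label{eqn:down}
\end{align}
Fix a large integer $j$, and follow the run while $\vartheta:=\theta_n-2\pi j$ crosses $[0,\pi]$. By \eqref{eqn:S}, we have $S_t=\cos\vartheta+o(1)$ as $j\to\infty$. By \eqref{eqn:theta}, the number of blocks that $\vartheta$ spends in any fixed subinterval tends to infinity.

While $\vartheta\le\pi/4$, implication \eqref{eqn:up} brings $u_t$ into $[\frac12,U]$. By \eqref{eqn:stay}, it is still there when $\vartheta$ first exceeds $\arccos(-\frac13)$, which is less than $\frac{3\pi}4$. From then on we have $S_t\le-\frac3{10}$. While $\vartheta\in[\frac{3\pi}4,\pi]$, implication \eqref{eqn:down} brings $u_t$ into $[-U,-\frac12]$. Since $u_t$ moves by at most $\frac1{10}$ per step, there are indices $t_j$ and $t_j'$ in this period with
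$$u_{t_j}\in[0,\tfrac1{10}],\qquad u_{t_j'}\in[-\tfrac6{10},-\tfrac12],\qquad S_{t_j},\,S_{t_j'}\le-\tfrac3{10}.$$
We conclude that $\partial_ug(x_{t_j})=\kappa(u_{t_j}^3-u_{t_j}-S_{t_j})\ge\kappa/5$. Every cluster point of the bounded sequence $x_{t_j}$ is therefore nonstationary, and neither $\nabla g$ nor $\nabla g_\lambda$ vanishes there. Finally, since $p_t\to0$, we have $g(x_{t_j})\ge-\kappa/200-o(1)$ and $g(x_{t_j'})\le-\kappa/10+o(1)$. The values do not converge, and the proof is complete.
\end{proof}

It is instructive to look at the borderline schedule $\alpha_t=(t+1)^{-(1-\nu)/2}$. Along any bounded run, summing \eqref{eqn:descent} over $T/2\le t\le T$ gives
$$\min_{T/2\le t\le T}\|\nabla g_\lambda(x_t)\|=O\big(T^{-(1+\nu)/4}\big).$$
This interpolates between the rate $T^{-1/4}$ of \cite{DD} and the rate $T^{-1/2}$ of smooth gradient descent. On the function of Theorem~\ref{thm:main}, the best recent iterate thus converges at this rate, while the sequence itself keeps returning to a nonstationary point.

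We close with the scope of the examples. The failure can be made to occur from an open set of initial points: smoothly modify $g$ to equal $\|x-x_1\|^2/(2\alpha_0)$ on a distant ball, which the first step then maps to $x_1$. The function does depend on the schedule, however, and we make no claim of stability under perturbations of the steps. We also do not know the least dimension in which Theorem~\ref{thm:main} holds, or whether monotonicity of the steps can be dropped.

\end{document}
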